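# Deterministic Approximate Matrix Multiplication over Sliding Windows beyond the Frobenius Norm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known sketches for approximate matrix multiplication (AMM) over sliding windows have spectral error $\varepsilon\|X_W\|_F\|Y_W\|_F$, and their space cost is optimal for this guarantee. We study how far the guarantee itself can be improved by a deterministic algorithm. Suppose both matrices have $m$ rows and squared column norms in $[1,R]$, and replace the Frobenius norms by Schatten $p$- and $q$-norms. For all fixed $2<q\le p\le\infty$, we show that the space cost has order

$$m\ell_*\left(1+\frac{\log R}{\log(2+m/\ell_*)}\right),\qquad \ell_*=\min\left\{\frac{m^{1-1/p-1/q}}{\varepsilon},\ \frac{m^{1-2/q}}{\varepsilon^2}\right\}.$$

As in earlier work, the upper bound counts words and the lower bound counts bits. The lower bound assumes that $m\ge4$, that $\varepsilon$ is below an absolute constant, and that the window size is at least $mR/\varepsilon$. For $q=2$, the formula holds when $R$ is bounded. Thus one Frobenius norm can be replaced by the spectral norm with a number of columns independent of $m$, while improving both exponents costs an extra power of $m$.

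**Keywords:** Streaming data, Sliding window, Approximate Matrix Multiplication, Lower bounds

## 1 INTRODUCTION

Many learning tasks need the product $XY^T$ of two matrices whose columns arrive in pairs, and often only the last $N$ pairs are relevant. Yao et al. [19] introduced AMM over sliding windows for this setting. Their deterministic algorithms, EH-COD and DI-COD, approximate the product $X_WY_W^T$ of the active columns with spectral error $\varepsilon\|X_W\|_F\|Y_W\|_F$. They asked for the optimal space cost. Later works [17, 18] reduced it to $O(m\varepsilon^{-1}\log 2R)$ words and proved a lower bound of the same order in bits.

These results take the error measure as given. However, the Frobenius norm is large whenever the spectrum has a long tail. For whitened data, it exceeds the spectral norm by a factor $\sqrt m$. It is therefore natural to ask for

$$\|X_WY_W^T-AB^T\|\le\varepsilon\,\|X_W\|_{S_p}\|Y_W\|_{S_q},\qquad 2\le q\le p\le\infty, \tag{1}$$

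where $\|\cdot\|_{S_p}$ is the Schatten norm. The case $p=q=2$ is the problem of [19].

Small sketches satisfying (1) exist. If $\gamma=1/p+1/q>0$, Hölder's inequality shows that the truncated SVD of rank $\lceil\varepsilon^{-1/\gamma}\rceil$ suffices. The question is how much memory it takes to maintain such a sketch. Throughout the paper, let

$$\ell_1=\frac{m^{1-\gamma}}{\varepsilon},\quad \ell_2=\frac{m^{1-2/q}}{\varepsilon^2},\quad \ell_*=\min(\ell_1,\ell_2),\quad \Lambda(\ell)=1+\frac{\log R}{\log(2+m/\ell)}.$$

Running the algorithms of [17, 18] at a higher accuracy gives (1) in $O(m\ell_1\log 2R)$ words. Our contributions are as follows.

- We prove that every deterministic algorithm for (1) needs $\Omega(m\ell_*\Lambda(\ell_*))$ bits, provided that $m\ge4$, $\varepsilon$ is small enough and $N\ge mR/\varepsilon$. This can be far more than the size of the answer. For $p=q=4$ and constant $\varepsilon$, the final sketch needs $O(1)$ columns, but the algorithm needs $\Omega(m^{3/2})$ bits.
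- We give deterministic algorithms that use $O(m\ell_*\Lambda(\ell_*))$ words for all fixed $p\ge q>2$. They improve the dependence on both $m$ and $R$. For example, when $2<q<\infty$ and $\varepsilon$ is constant, a norm range $R=\mathrm{poly}(m)$ costs only a constant factor.
- For $q=2$, our algorithms use $O(m\ell_*\log 2R)$ words. Under the assumptions above, we prove a lower bound of the same order when $R=O(1)$ or $p=\infty$.

| $(p,q)$ | Upper bound from [17, 18] | Lower bound from [18] | This paper (both bounds) |
|---|---|---|---|
| $(\infty,2)$ | $m^{1/2}\varepsilon^{-1}\log 2R$ | $\varepsilon^{-1}\log 2R$ | $\varepsilon^{-2}\log 2R$ |
| $(4,4)$ | $m^{1/2}\varepsilon^{-1}\log 2R$ | $\varepsilon^{-1}\log 2R$ | $m^{1/2}\varepsilon^{-1}(1+\log_m R)$ |
| $(\infty,4)$ | $m^{3/4}\varepsilon^{-1}\log 2R$ | $\varepsilon^{-1}\log 2R$ | $m^{1/2}\varepsilon^{-2}(1+\log_m R)$ |

Table 1: Deterministic space divided by $m$, for small $\varepsilon\ge m^{-1/8}$ and $N\ge mR/\varepsilon$. Upper bounds count words and lower bounds count bits.

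*Paper Organization.* Section 2 reviews related work, and Section 3 fixes the notation and the model. Section 4 presents the two algorithms, Section 5 presents the lower bound, and Section 6 concludes. The proofs are in the appendices.

## 2 RELATED WORKS

We review the two lines of work behind our algorithms, and then the closest lower bounds.

### 2.1 Approximate Matrix Multiplication

Cohen et al. [5] analyzed random projections for AMM in terms of stable ranks. Deterministic streaming methods derive from Frequent Directions (FD) [7, 9]. FD-AMM [20] applies FD to the stacked matrices, and Co-occurring Directions (COD) [12] shrinks the singular values of the product. Luo et al. [10] sharpened the analysis of COD by subtracting the leading singular values of $XY^T$ from $\|X\|_F\|Y\|_F$. That refinement discounts the head of the spectrum, whereas (1) discounts the tail.

### 2.2 Sliding Window Algorithms

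Wei et al. [16] combined FD with exponential histograms [6] and dyadic intervals [1], and Yao et al. [19] developed both approaches for AMM. Yin et al. [21] obtained optimal space for covariance sketching by storing large directions as time-stamped snapshots. SO-COD [17] and DS-COD [18] extend snapshots to AMM, and AeroSketch [22] reduces their update time by randomization. All of these measure the error by Frobenius norms.

We borrow dyadic merging, snapshots and parallel weight scales from these works. Selecting columns in reverse time order goes back to Braverman et al. [3].

### 2.3 Lower Bounds

The lower bounds in [7, 10, 18] count well-separated answers. For fixed $\varepsilon$, $R$ and $q<\infty$, such counting at a single query cannot explain a bound superlinear in $m$, because the answer has constant rank.

Chakrabarti and Kale [4] and Kamath et al. [8] used multi-party arguments to prove polynomial lower bounds for deterministic frequency statistics, including $\ell_2$ heavy hitters in [8]. Those vector problems can be solved with one counter per coordinate, whereas our bound exceeds the dimension by a polynomial factor. Price and Xun [13] proved a related bound for streaming PCA with mergeable summaries. Our proof combines the information-theoretic direct-sum method [2] with Marton's coupling [11].

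## 3 PRELIMINARIES

### 3.1 Notations

We write $\|Z\|$ for the spectral norm and $\|Z\|_{S_p}$ for the $\ell_p$-norm of the singular values. Logarithms are to base two, while entropy, mutual information and the divergence $\mathrm{KL}$ are in nats. For $p\ge2$, matrices with $m$ rows and orthonormal vectors $g_i$, we have

$$\|Z\|_F\le m^{\frac12-\frac1p}\|Z\|_{S_p},\qquad \|[Z_1,Z_2]\|_{S_p}^2\le\|Z_1\|_{S_p}^2+\|Z_2\|_{S_p}^2, \tag{2}$$

$$\Big(\sum_i\|Zg_i\|^p\Big)^{1/p}\le\|Z\|_{S_p}. \tag{3}$$

These follow from Hölder's inequality, the triangle inequality in $S_{p/2}$ and Jensen's inequality, respectively.

### 3.2 Problem Setup

At time $t$ the algorithm receives $x_t,y_t\in\mathbb R^m$ with $\|x_t\|^2,\|y_t\|^2\in[1,R]$. The window $W$ consists of the last $N$ pairs. We assume $0<\varepsilon<1$.

**Definition 3.1.** An *$(\varepsilon,p,q)$-algorithm* is a deterministic one-pass algorithm that, at every time $t\ge N$, can compute from its memory a pair $(A,B)$ satisfying (1).

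In the upper bounds, a word holds a real number or a timestamp, and linear algebra is exact. In the lower bound, we count only the bits kept between arrivals. The algorithm may then use unlimited computation and may know $t$ for free.

### 3.3 Frequent Directions

**Lemma 1 ([7, 9]).** *Using $O(k)$ columns, FD maintains a sketch $ZS$ of a column stream $Z$ such that $\|S\|\le1$ and $\|ZZ^T-ZSS^TZ^T\|\le\|Z\|_F^2/k$.*

The sketch has this form because each step appends a column and multiplies on the right by a contraction. The projection $P$ onto the range of $S$ satisfies $P\succeq SS^T$. Hence

$$\|Z(I-P)\|^2\le\|Z\|_F^2/k. \tag{4}$$

## 4 ALGORITHMS FOR SCHATTEN-NORM ERROR

We describe a common framework and then two algorithms, one for each of $\ell_1$ and $\ell_2$.

### 4.1 The Banded Framework

Give each pair a weight $w_t\in[1,R]$, let $w(W)$ be the weight of the window, and fix an integer $\beta\ge2$. We maintain one *band* for each value

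$$F=N\beta^j,\qquad j=0,\dots,\lfloor\log_\beta R\rfloor.$$

A band cuts the stream into *pieces*. A piece closes with the pair that brings its weight to at least $F$, and this pair is stored exactly. The other pairs form the *body* of the piece, whose weight is less than $F$. The band retains summaries of the open piece and of the last $\beta$ closed pieces. A query uses the lowest band whose retained pieces cover the window.

**Lemma 2.** *Such a band exists. In this band, the window meets at most $3w(W)/F$ pieces, of which at most $\beta$ are closed.*

Only the open piece needs a summary of full size. We will compress the closed pieces so strongly that $\beta$ of them fit in the same space. This allows a large $\beta$, and hence few bands.

### 4.2 The BS-FD Algorithm

#### 4.2.1 Algorithm Description

*Main Idea.* Banded Suffix Frequent Directions (BS-FD) returns $X_WPY_W^T$, where $P$ is a projection that depends only on $Y$. Its error is at most $\|X_W\|\,\|Y_W(I-P)\|$. The projection must act on active columns only, since the expired part of $X$ may have a much larger norm than $X_W$.

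A *frame* on a set of times is an orthonormal family of vectors $g$ indexed by those times. Each vector has a timestamp and vanishes before it. Let $P_a$ be the projection onto the vectors with timestamp at least $a$, and let $Y_a$ be $Y$ with its columns before $a$ set to zero. The *residual* of the frame is

$$\max_a\|Y_a(I-P_a)\|^2.$$

We never store $g$ itself. We store $Xg$, $Yg$ and the timestamp. Algorithm 1 makes a frame smaller, and it can be run on this representation.

> **Algorithm 1: Thin**
> **Input:** a frame, and thresholds $\tau_a>0$ that are nonincreasing in $a$.
> 1. Start with an empty output frame, and let $P'$ denote its current projection.
> 2. For each timestamp $a$, from newest to oldest: while $\|Y(P_a-P')\|>\tau_a$, add a top right singular vector of $Y(P_a-P')$ to the output, with timestamp $a$.

**Lemma 3.** *Let $\ell$ be a power of two. For a stream with $\|Y\|_F^2<F$, one can maintain $O(m\ell+\ell^2)$ words that yield, at any time, a frame with $O(\ell)$ vectors and residual at most $13F/\ell$.*

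*Update Algorithm.* Let $w_t=\|y_t\|^2$, and let $\ell$ be the least power of two with $\ell\ge84\ell_2$. Set

$$\beta=\left\lfloor(m/\ell_2)^{\frac{q-2}{q+4}}\right\rfloor,\qquad K=(2\beta/\varepsilon^2)^{q/2}.$$

Each band applies Lemma 3 to its open body. When the piece closes, the band extracts the frame and runs Thin with

$$\tau_a^2=\max\left\{F/\ell,\ K^{-2/q}\|YP_a\|_{S_q}^2\right\}.$$

If the formula gives $\beta<2$, we set $\beta=2$ and keep the extracted frame unchanged.

*Query Algorithm.* Return all columns $Xg$ and $Yg$ of the selected band whose timestamps lie in $W$, together with the active closing pairs.

#### 4.2.2 Error and Complexity Analysis

**Theorem 1.** *Let $2\le q<\infty$ and $\ell_2\le m$. The output of BS-FD satisfies*

$$\|X_WY_W^T-AB^T\|\le\varepsilon\|X_W\|\,\|Y_W\|_{S_q}.$$

*The algorithm uses $O_q(m\ell_2\Lambda(\ell_2))$ words if $q>2$, and $O(m\ell_2\log2R)$ words if $q=2$.*

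**Remark 1.** The proof places no restriction on $X$. It gives $\|M(X_WY_W^T-AB^T)\|\le\varepsilon\|MX_W\|\,\|Y_W\|_{S_q}$ for all matrices $M$ simultaneously. In particular, the guarantee survives whitening $X_W$ after the sketch has been computed.

### 4.3 The BS-COD Algorithm

#### 4.3.1 Algorithm Description

*Main Idea.* Banded Suffix Co-occurring Directions (BS-COD) works with the product directly. Let $w_t=\|x_t\|\|y_t\|$. For a body, let $M(a)$ be the sum of its terms $x_ty_t^T$ with $t\ge a$. We summarize the open body by the snapshot method of [17, 18], in the following form.

**Lemma 4.** *In $O(m\ell)$ words, one can maintain at most $\ell$ time-stamped rank-one matrices with the following property. For every $a$, the sum $H(a)$ of those with timestamp at least $a$ satisfies $\|H(a)-M(a)\|\le E$, where $E=4F/\ell$.*

When the piece closes, Algorithm 2 follows $H$ backward in time and records only large corrections.

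> **Algorithm 2: Follow**
> **Input:** the snapshots and a threshold $\theta$.
> 1. Start with an empty list, and let $C$ denote its current sum.
> 2. For each snapshot timestamp $a$, from newest to oldest: compute the SVD of $H(a)-C$. For every singular triple $(\sigma,u,v)$ with $\sigma>4\theta$, append $(\sigma-3\theta)uv^T$ with timestamp $a$.

*Update Algorithm.* Set

$$\ell=\lceil240\ell_1\rceil,\qquad \beta=\left\lfloor(m/\ell_1)^{\frac{1-\gamma}{1+2\gamma}}\right\rfloor,\qquad K=(20\beta/\varepsilon)^{1/\gamma}.$$

When a piece closes, run Follow for $\theta=2^iE$ with $i=0,\dots,\lceil\log2\ell\rceil$, and then discard the snapshots. Stop a run just before any timestamp that would make its list longer than $12K$, and record that timestamp. A list *reaches* $a$ if all timestamps at least $a$ were processed.

If the formula gives $\beta<2$, we set $\beta=2$ and keep the snapshots instead. This includes the case $\gamma=0$.

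*Query Algorithm.* For each closed body that meets $W$, let $a$ be its first active time. Among its lists that reach $a$, choose the one with the least $\theta$, and take the terms with timestamp at least $a$. Add the active snapshots of uncompressed bodies and the active closing pairs. The factors of all these rank-one terms form $A$ and $B$.

#### 4.3.2 Error and Complexity Analysis

**Theorem 2.** *BS-COD is an $(\varepsilon,p,q)$-algorithm. It uses $O_{p,q}(m\ell_1\Lambda(\ell_1))$ words if $p>2$, and $O(m\ell_1\log2R)$ words if $p=q=2$.*

The case $p=q=2$ is the known bound of [17, 18].

## 5 SPACE LOWER BOUND

*Main Idea.* We feed the algorithm $T$ blocks of $b$ random column pairs. With much less than $mb$ bits, it retains little information about a typical pair of each block. We can therefore resample the blocks, without changing the memory states between them, so that one pair in every block is close to a common pair $(u,v)$.

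The resampling adds about $Tuv^T$ to the product, while the output remains independent of $(u,v)$. It loses only $O(mT)$ nats of entropy, so the Schatten norms grow by only $O(\sqrt T)$. To obtain the dependence on $R$, we follow every block by a complete copy of the construction with lighter columns.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $m\ge4$, $\varepsilon\le\varepsilon_0$, $N\ge mR/\varepsilon$ and $2\le q\le p\le\infty$. Then every $(\varepsilon,p,q)$-algorithm needs $\Omega(m\ell_*\Lambda(\ell_*))$ bits. For $(p,q)=(\infty,2)$, it needs $\Omega(m\ell_*\log2R)$ bits.*

If $\ell_2\le\ell_1$, then $\varepsilon\ge m^{1/p-1/q}$. This implies $q<\infty$ and $\ell_2\le m^{1-2/p}\le m$, so Theorem 1 applies. Otherwise we use Theorem 2. Since $\|X_W\|\le\|X_W\|_{S_p}$, we obtain the following.

**Corollary 1.** *Under the assumptions of Theorem 3, the optimal deterministic space has order $m\ell_*\Lambda(\ell_*)$ for all fixed $p\ge q>2$. For $q=2$ and fixed $p$, it has order $m\ell_*\log2R$ if $p=\infty$ or $R=O(1)$. The upper bounds count words and the lower bounds count bits.*

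**Remark 2.** Let $R=O(1)$, and let $m$ be large in terms of $\varepsilon$, $p$ and $q$. The space divided by $m$ then has three regimes:

- It is $\varepsilon^{-1}$ for $p=q=2$.
- It is $\varepsilon^{-2}$ for every $p>q=2$, so a slight improvement of one exponent costs as much as passing to the spectral norm.
- It grows as $m^{1-2/q}$ once $q>2$.

## 6 CONCLUSION

For long windows and equal dimensions, we determined the deterministic space cost of AMM for all Schatten exponents greater than two, up to the distinction between words and bits. We did not optimize the update time, and our lower bound does not cover randomized algorithms. For $q=2<p<\infty$, the exact dependence on $R$ remains open in the range $\ell_2<\ell_1$.

## A AUXILIARY LEMMAS FOR THE ALGORITHMS

**Proof of Lemma 2.** If a band fails to cover $W$, then $W$ contains $\beta$ of its closed pieces, so $w(W)\ge\beta F$. This is impossible in the highest band, where $\beta F>NR$.

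The selected band has $F\le w(W)$, because either $F=N$ or the preceding band failed. The window contains at most $w(W)/F$ closed pieces and meets at most two other pieces. ∎

**Lemma 5.** *Thin outputs a frame no larger than its input. An output vector $g$ with timestamp $a$ lies in the range of $P_a$ and satisfies $\|Yg\|>\tau_a$. For every $a$, the output projections satisfy*

$$\|Y_a(I-P'_a)\|^2\le\|Y_a(I-P_a)\|^2+\tau_a^2.$$

*Proof.* A new vector lies in the range of the projection $P_a-P'$. It is therefore orthogonal to the earlier output vectors and vanishes before $a$. Also $\|Yg\|=\|Y(P_a-P')\|>\tau_a$.

At termination, $P'_a\preceq P_a$ and $\|Y(P_a-P'_a)\|\le\tau_a$ for all $a$. Here monotonicity of the thresholds covers the times between timestamps. Finally,

$$Y_a(I-P'_a)Y_a^T=Y_a(I-P_a)Y_a^T+Y(P_a-P'_a)Y^T.\qquad∎$$

**Proof of Lemma 3.** Write $\ell=2^J$ and $\theta=F/\ell$. Fewer than $\ell$ columns have $\|y_t\|^2\ge\theta$. For each of them, put the coordinate vector $e_t$ in the frame with timestamp $t$, and remove the column from the stream.

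Cut the remaining stream into leaves, closing a leaf when its weight reaches $\theta$. Each leaf has weight below $2\theta$, and fewer than $\ell$ leaves close. Arrange the leaves in a dyadic tree, and put

$$\theta_j=2^{(j-J)/2}\theta,\qquad k_j=\lceil2^{j+1}\theta/\theta_j\rceil\qquad(0\le j<J).$$

Then $\sum_j\theta_j\le3\theta$ and $\sum_jk_j=O(\ell)$.

For each $j$, run FD with parameter $k_j$ on the raw columns of the current node of height $j$. By (4), a completed node has a subspace $V$ of dimension $O(k_j)$ whose projection leaves squared error at most $\theta_j$ on the whole node. To *extend* a frame of this node, add orthonormal vectors until its span contains $V$, and stamp them with the first time of the node.

A completed leaf receives the empty frame, whose residual is at most $2\theta$. When two siblings of height $j$ are complete, we do the following.

1. Extend the frame of the right sibling, and take its union with the frame of the left sibling.
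2. Apply Thin with $\tau_a^2=\theta_j$ to obtain the frame of the parent, and discard the children.

Suppose both children have residual at most $\rho$. Errors on disjoint sets of columns add as positive semidefinite matrices, so the union has residual at most $\rho+\theta_j$. By Lemma 5, the parent has residual at most $\rho+2\theta_j$. By (3), its frame has at most $2^{j+2}\theta/\theta_j=O(k_j)$ vectors. Hence every completed node has residual at most $8\theta$.

At any time, the remaining stream consists of completed nodes of distinct heights, followed by an open leaf. Extend the frames of these nodes and take their union. A suffix cuts at most one node, which contributes at most $8\theta$. The later nodes contribute at most $3\theta$ in total, and the open leaf at most $2\theta$. The residual is thus at most $13\theta$.

We hold $O(\ell)$ vectors at all times, including the columns of the FD matrices $S$. Each new vector is a linear combination of held vectors and $e_t$. Its coefficients are determined by the images $Yg$ and the inner products of the held vectors. It therefore suffices to store $Xg$, $Yg$, the timestamps and the Gram matrix. ∎

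**Proof of Lemma 4.** We recall the argument of [17, 18]. Keep a matrix of rank at most $\ell$ in factored form. At time $t$, add $x_ty_t^T$ and shrink all singular values by the $(\ell+1)$-st one, $\delta_t$. Then move every singular component of size at least $F/\ell$ to the snapshots, with timestamp $t$.

The additions increase the nuclear norm by less than $F$ in total. A shrinkage removes $(\ell+1)\delta_t$, and a snapshot removes at least $F/\ell$. So $\sum_t\delta_t\le F/\ell$, and there are at most $\ell$ snapshots. Every prefix product is within $2F/\ell$ of the sum of its snapshots. A suffix is the difference of two prefixes. ∎

**Lemma 6.** *Run Follow without a length limit on a body that ends at time $e$. Let $C(a)$ be the sum of its terms with timestamp at least $a$. Then $\|H(a)-C(a)\|\le4\theta$.*

*Moreover, suppose that matrices $\tilde M(t)$ satisfy $\tilde M(e+1)=0$ and $\|\tilde M(t)-H(t)\|\le2\theta$ for $a\le t\le e$. Then the number of terms in $C(a)$ is at most*

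$$\frac6\theta\sum_{t=a}^e\|\tilde M(t)-\tilde M(t+1)\|_{S_1}.$$

*Proof.* The first claim holds by construction. For the second, let $G(t)=\tilde M(t)-C(t)$, so that $\|G(t)\|\le6\theta$. A term added at time $t$ has coefficient greater than $\theta$, and its singular vectors satisfy $u^TG(t)v\ge3\theta-2\theta=\theta$. If $n_t$ terms are added at time $t$, then

$$\begin{aligned}\|G(t)\|_F^2-\|G(t+1)\|_F^2&\le2\langle G(t),G(t)-G(t+1)\rangle\\&\le12\theta\|\tilde M(t)-\tilde M(t+1)\|_{S_1}-2\theta^2n_t.\end{aligned}$$

Sum over $t$ and use $G(e+1)=0$. ∎

## B PROOF OF THEOREM 1

*Error.* The returned vectors, including the coordinate vectors of the closing pairs, are orthonormal and supported in $W$. Thus $AB^T=X_WPY_W^T$ for a projection $P$.

For an active time $a$ in any body, we have $\|YP_a\|_{S_q}\le\|Y_W\|_{S_q}$. Lemmas 2, 3 and 5 give

$$\|Y_W(I-P)\|^2\le\frac{3\|Y_W\|_F^2}{F}\cdot\frac{14F}{\ell}+\beta K^{-2/q}\|Y_W\|_{S_q}^2\le\varepsilon^2\|Y_W\|_{S_q}^2.$$

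The last step uses (2) and the choices of $\ell$ and $K$. The term with $K$ is absent if the closed pieces are not compressed.

*Space.* Since $\ell=O(m)$, an open body takes $O(m\ell)$ words. Without compression, the two closed pieces take the same amount.

Otherwise, consider the output vectors of one closed body whose squared threshold lies in $[\lambda,2\lambda)$, where $\lambda=2^iF/\ell$ and $i\ge0$. Let $n_i$ be their number and $a$ their oldest timestamp. By Lemma 5 and (3),

$$n_i\lambda\le F,\qquad n_i\lambda^{q/2}\le\|YP_a\|_{S_q}^q\le K(2\lambda)^{q/2}.$$

Hence $n_i\le\min(2^{-i}\ell,2^{q/2}K)$. Bounding the minimum by the geometric mean gives $\sum_in_i=O_q(\sqrt{\ell K})$. Since $m/\ell_2=\varepsilon^2m^{2/q}$, we have

$$\beta^2K\le2^{q/2}(m/\ell_2)^{(q-2)/2}\varepsilon^{-q}=2^{q/2}\ell_2.$$

The $\beta$ closed pieces therefore hold $O_q(\ell)$ column pairs in total. There are $1+\lfloor\log_\beta R\rfloor$ bands, and $\log\beta=\Omega_q(\log(2+m/\ell_2))$ when $q>2$. ∎

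## C PROOF OF THEOREM 2

Put $\Phi=\|X_W\|_{S_p}\|Y_W\|_{S_q}$. By Cauchy–Schwarz and (2), we have $w(W)\le m^{1-\gamma}\Phi$.

Without compression, Lemmas 2 and 4 give error at most $12w(W)/\ell\le\varepsilon\Phi$, and each band uses $O(m\ell)$ words. We now treat the case with compression.

*Error.* Let $\eta=K^{-\gamma}\Phi$, and let $[a,e]$ be the active part of a closed body. We claim that every list with $\theta\ge\max(E,\eta)$ reaches $a$.

For the analysis only, build a frame on $[a,e]$ by running Thin on the coordinate vectors, for $X$ and $Y$ together. That is, add a vector whenever the test for $X$ exceeds $K^{-1/p}\|X_W\|_{S_p}$ or the test for $Y$ exceeds $K^{-1/q}\|Y_W\|_{S_q}$. By (3), each test adds at most $K$ vectors. A test with an infinite exponent adds none.

Let $P_t$ be the resulting projections, and put $\tilde M(t)=XP_tY^T$. Then

$$\|M(t)-\tilde M(t)\|\le\|X_t(I-P_t)\|\,\|Y_t(I-P_t)\|\le\eta,$$

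so $\|\tilde M(t)-H(t)\|\le2\theta$. By Hölder's inequality and (3),

$$\sum_t\|\tilde M(t)-\tilde M(t+1)\|_{S_1}\le\sum_g\|Xg\|\|Yg\|\le(2K)^{1-\gamma}\Phi\le2K\eta.$$

Lemma 6 bounds the number of terms by $12K$, which proves the claim.

Applying Lemma 6 with $\tilde M=M$ shows that list $i$ has at most $6F/(2^iE)<2^{1-i}\ell$ terms. In particular, the last list is empty and reaches every time. The selected list therefore exists and has $\theta\le2\max(E,\eta)$. Its error is at most $4\theta+E\le10(E+\eta)$. By Lemma 2, the total error is at most

$$\frac{120\,w(W)}{\ell}+10\beta\eta\le\varepsilon\Phi.$$

*Space.* A closed body holds at most $\sum_i\min(12K,2^{1-i}\ell)=O(\sqrt{\ell K})$ terms and $O(\log2\ell)$ stopping times. Since $m/\ell_1=\varepsilon m^\gamma$, we have

$$\beta^2K\le20^{1/\gamma}(m/\ell_1)^{(1-\gamma)/\gamma}\varepsilon^{-1/\gamma}=20^{1/\gamma}\ell_1.$$

Each band thus uses $O_{p,q}(m\ell)$ words. Finally, if $p>2$, then $\gamma<1$. So $\log\beta=\Omega_{p,q}(\log(2+m/\ell_1))$, with or without compression. ∎

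## D PROOF OF THEOREM 3

### D.1 Probabilistic Tools

Let $Q=\{\pm1/\sqrt m\}^m$. We use three standard results.

- **(F1)** [15, Theorem 4.4.5] There is an absolute constant $C_0\ge1$ such that a matrix $G$ with at most $m$ independent uniform columns from $Q$ has $\mathbb E\|G\|^2\le C_0$.
- **(F2)** [11] Any distribution $\nu$ on $\{\pm1\}^d$ can be coupled with the uniform distribution $\mu$ so that the expected Hamming distance is at most $\sqrt{d\,\mathrm{KL}(\nu\|\mu)/2}$.
- **(F3)** [14] If $f$ is convex and 1-Lipschitz on $\mathbb R^d$, then under the uniform distribution on $\{\pm1\}^d$ we have $\Pr(|f-\operatorname{med}f|\ge\lambda)\le4e^{-\lambda^2/16}$.

**Lemma 7.** *Let $n\le m$ and $p\ge2$. If the law of $G\in Q^n$ has divergence at most $\kappa$ from the uniform law, then*

$$\mathbb E\|G\|_{S_p}^2\le4C_0n^{2/p}+64(\kappa+2)/m.$$

*Proof.* The function $f=\|\cdot\|_{S_p}$ is convex and 1-Lipschitz in the Frobenius norm. By (F1), its median $f_0$ under the uniform law satisfies $f_0^2\le2C_0n^{2/p}$. Integrating (F3) gives

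$$\mathbb E_\mu\exp\left(m(f-f_0)^2/32\right)\le5.$$

The entropy inequality $\mathbb E_\nu\varphi\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^\varphi$ now yields $\mathbb E(f-f_0)^2\le32(\kappa+2)/m$. Finally, $f^2\le2f_0^2+2(f-f_0)^2$. ∎

### D.2 Hiding a Common Direction

**Lemma 8.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $b$ and $T$ be positive integers with $n=bT\le m$, and let $N\ge mR$. If*

$$\varepsilon<c_0\min\left\{1,\frac{\sqrt T}{n^{1/p}}\right\}\min\left\{1,\frac{\sqrt T}{n^{1/q}}\right\}, \tag{5}$$

*then every $(\varepsilon,p,q)$-algorithm needs $\Omega(mb(1+\log R/\log2T))$ bits.*

*Proof.* Put

$$D=8C_0T^2,\qquad L=1+\left\lfloor\frac{\log R}{\log(2TD)}\right\rfloor,\qquad\omega_j=(2T)^{L-1}D^{j-1}\quad(1\le j\le L).$$

Then $1\le\omega_j\le R$. Let $h=\lfloor N/(n\omega_1)\rfloor$, so that $h\ge1$ and $N\le2hn\omega_1$. Suppose the algorithm uses $s\le\delta mbL$ bits, where $\delta=(6C_0)^{-4}$. We derive a contradiction with (5).

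*Step 1: a random stream.* A *block* consists of $b$ independent uniform pairs from $Q^2$. At level $j$, we multiply both vectors of each pair by $\sqrt{\omega_j}$ and repeat the pair $h$ times.

A *run* of level $0$ is empty. A run of level $j$ consists of $T$ independent *rounds*. Each round is a block of level $j$ followed by an independent run of level $j-1$. A run of level $L$ has at most $hnLT^{L-1}\le hn\omega_1\le N$ columns. Feed one such run to the algorithm.

*Step 2: a level with little information.* For a block $Z$, let $\iota(Z)$ be the mutual information between $Z$ and the memory state at the end of its round, conditioned on all data before $Z$.

Consider a chain $Z^L,\dots,Z^1$, where $Z^j$ has level $j$ and $Z^{j-1}$ lies in the round of $Z^j$. Let $\sigma$ be the state just after $Z^1$. The state at the end of the round of $Z^j$ is a function of $\sigma$ and of fresh independent blocks. By data processing and the chain rule,

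$$\sum_j\iota(Z^j)\le\sum_jI(Z^j;\sigma\mid\text{data before }Z^j)\le H(\sigma)\le s.$$

Average over all chains. At some level $j$, the average of $\iota$ is at most $s/L$. By averaging again, we can fix one run of level $j$, and a value of all the data preceding it, so that

$$\frac1T\sum_{i=1}^T\iota_i\le\frac sL\le\delta mb,\qquad\text{where }\iota_i=I(Z_i;\sigma_i\mid\sigma_{i-1}). \tag{6}$$

Here $U_i$ denotes round $i$ of this run, $Z_i$ is its first block, and $\sigma_i$ is the state after the round. The state $\sigma_0$ is fixed. We may condition on $\sigma_{i-1}$ alone because the law of $(Z_i,\sigma_i)$ given the past depends only on $\sigma_{i-1}$. For the same reason, the states form a Markov chain.

*Step 3: a coupling for one round.* Fix $i$, and write the unscaled pairs of $Z_i$ as $z_k=(x_k,y_k)$. Let $J$ be an independent uniform index in $\{1,\dots,b\}$. The pairs are independent given $\sigma_{i-1}$, so

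$$\sum_kI(z_k;\sigma_i\mid\sigma_{i-1})\le\iota_i.$$

Thus the law of $z_J$ given $(\sigma_{i-1},\sigma_i,J)$ has average divergence at most $\iota_i/b$ from uniform.

Apply (F2) with $d=2m$ to each of these conditional laws. This extends the probability space by a pair $\xi=(u,v)$ that is uniform on $Q^2$ and independent of $(\sigma_{i-1},\sigma_i,J)$. Each differing coordinate contributes $4/m$ to the squared distance. By Jensen's inequality,

$$\mathbb E\|\xi-z_J\|^2\le4\sqrt{\iota_i/(mb)}.$$

Let $M_i=\sum_kx_ky_k^T$. Then $\mathbb E\,x_J^TM_iy_J=1$, and $\mathbb E\|M_i\|^2\le C_0^2$ by (F1). All four vectors $u,v,x_J,y_J$ have unit norm, so

$$|u^TM_iv-x_J^TM_iy_J|\le\sqrt2\,\|M_i\|\,\|\xi-z_J\|.$$

Cauchy–Schwarz gives $\mathbb E\,u^TM_iv\ge1-3C_0(\iota_i/(mb))^{1/4}$. By (6) and concavity,

$$\sum_{i=1}^T\mathbb E\,u^TM_iv\ge T/2. \tag{7}$$

*Step 4: using the same pair in every round.* We now define a new distribution on the run.

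1. Draw $\sigma_0,\dots,\sigma_T$ from the original Markov chain.
2. Independently draw a single uniform $\xi=(u,v)\in Q^2$.
3. Independently for each $i$, draw $U_i$ from its conditional law given $(\sigma_{i-1},\sigma_i,\xi)$ in Step 3.

Each tuple $(\sigma_{i-1},U_i,\sigma_i,\xi)$ has the same law as in Step 3. Hence (7) still holds, and each $U_i$ is uniform given $\sigma_{i-1}$. Moreover, $U_i$ takes the algorithm from $\sigma_{i-1}$ to $\sigma_i$. The actual state after $U_1,\dots,U_T$ is therefore $\sigma_T$, which is independent of $\xi$.

Given $\xi$ and the earlier rounds, the law of $U_i$ depends only on $(\sigma_{i-1},\xi)$. Since $H(\xi)\le2m$, we get

$$H(U_1,\dots,U_T)\ge H(U_1,\dots,U_T\mid\xi)=\sum_iH(U_i\mid\sigma_{i-1},\xi)\ge\sum_iH(U_i)-2mT.$$

The new run thus has divergence at most $2mT$ from the uniform run. Let $G_x,G_y\in Q^n$ collect the unscaled columns of $Z_1,\dots,Z_T$. By data processing and Lemma 7,

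$$\mathbb E\|G_x\|_{S_p}^2=O(n^{2/p}+T),\qquad\mathbb E\|G_y\|_{S_q}^2=O(n^{2/q}+T). \tag{8}$$

*Step 5: the query.* Feed the fixed prefix and the new run to the algorithm. Then append filler pairs $(e_1,e_1),\dots,(e_n,e_n)$ cyclically, until the window starts at the first column of the run. Each filler occurs at most $2N/n\le4h\omega_j$ times.

Let $X'$ and $Y'$ consist of the blocks of the run with level below $j$. There are $T^{k+1}$ blocks of level $j-k$, and each has its original marginal law. By (F1),

$$\mathbb E\|X'Y'^T\|\le h\omega_jC_0\sum_{k\ge1}T^{k+1}D^{-k}\le h\omega_j/4.$$

By (2), the same sum gives $\mathbb E\|X'\|_{S_p}^2\le h\omega_jb^{2/p}/4$, and likewise for $Y'$ with $q$. Combining these bounds with (8), (2) and Cauchy–Schwarz, we obtain

$$\mathbb E\,\|X_W\|_{S_p}\|Y_W\|_{S_q}=O\Big(h\omega_j\sqrt{(n^{2/p}+T)(n^{2/q}+T)}\Big). \tag{9}$$

The output $AB^T$ is a function of $\sigma_T$, and the fillers are fixed. Both are independent of $(u,v)$, and $\mathbb E\,vu^T=0$. So neither contributes to the second expectation below, and (7) gives

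$$\mathbb E\|X_WY_W^T-AB^T\|\ge\mathbb E\,u^T(X_WY_W^T-AB^T)v\ge h\omega_j\Big(\frac T2-\frac14\Big)\ge\frac{h\omega_jT}{4}. \tag{10}$$

The algorithm satisfies (1) on every stream. Hence (9) and (10) contradict (5) when $c_0$ is small enough. We conclude that $s>\delta mbL$. ∎

### D.3 Completing the Proof

Let $\varepsilon_0=c_0/2$, and fix a positive constant $c_1<\min\{c_0^2/4,\ 1/(16C_0)\}$.

*Case 1: $c_1\ell_*\le m$.* Take $b=\lceil c_1\ell_*\rceil$ and $T=\lfloor m/b\rfloor$. If $b=1$, then $T=n=m$, and (5) reads $\varepsilon<c_0$. Otherwise $T\ge m/(4c_1\ell_*)$. Since $q\le p$ and $n\le m$, the right side of (5) is then at least

$$c_0\min\left\{1,\frac{\sqrt T}{m^{1/q}},\frac{T}{m^\gamma}\right\}\ge c_0\min\left\{1,\frac{\varepsilon}{2\sqrt{c_1}},\frac{\varepsilon}{4c_1}\right\}>\varepsilon.$$

Also $T\le m/(c_1\ell_*)$, so $\log2T=O(\log(2+m/\ell_*))$. Lemma 8 gives $\Omega(m\ell_*\Lambda(\ell_*))$ bits.

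*Case 2: $c_1\ell_*>m$.* Here the counting method of [6, 18] suffices. By (F1), at least half of the matrices in $Q^m$ have squared spectral norm at most $2C_0$. By Hoeffding's inequality, a Hamming ball of radius $m^2/4$ has measure at most $e^{-m^2/8}$. Since $m\ge4$, a greedy choice gives a family $\mathcal H$ of at least $e^{m^2/16}$ such matrices with pairwise Hamming distances above $m^2/4$. Distinct members satisfy

$$\|H-H'\|\ge\|H-H'\|_F/\sqrt m\ge1.$$

Put

$$k=\lfloor c_1\ell_*/m\rfloor,\quad L=1+\lfloor\log_4R\rfloor,\quad\omega_j=2^{L+j-2},\quad h=\lfloor N/(mkL)\rfloor.$$

Then $1\le\omega_j\le R$ for $1\le j\le L$. Also $h\ge1$, because $\ell_*\le m/\varepsilon$ and $L\le R$.

For $j=L,\dots,1$, feed $k$ blocks of the form $\sqrt{\omega_j}(H,I_m)$, choosing $H\in\mathcal H$ freely for each block and repeating each pair $h$ times. There are $|\mathcal H|^{kL}$ such streams, each of length at most $N$.

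Suppose two of them lead to the same state. Let the newest block in which they differ have weight $\omega_j$. Append $(e_1,e_1),\dots,(e_m,e_m)$ cyclically until the window starts at that block. The two outputs are equal, while the two products differ by at least $h\omega_j$.

Each filler occurs at most $2N/m\le4hkL\le4hk\omega_j$ times. Hence $\|X_W\|^2$ and $\|Y_W\|^2$ are at most $8C_0hk\omega_j$ in both windows. Since $\varepsilon m^\gamma=m/\ell_1\le m/\ell_*$, the permitted error is at most

$$8C_0\,\varepsilon m^\gamma hk\omega_j\le8C_0c_1h\omega_j<h\omega_j/2.$$

This is a contradiction. The algorithm therefore needs $\Omega(m^2kL)=\Omega(m\ell_*\log2R)$ bits, and $\log2R\ge\Lambda(\ell_*)$.

*The case $(p,q)=(\infty,2)$.* If $\varepsilon^{-2}>m$, then $\ell_*>m$ and $\Lambda(\ell_*)=\Theta(\log2R)$, so the claim is already proved. Otherwise $\ell_*=\varepsilon^{-2}$. Take $T=1$ and $b=\lfloor(c_0/(2\varepsilon))^2\rfloor$, so that $1\le b\le m$ and (5) holds. Lemma 8 then gives $\Omega(m\varepsilon^{-2}\log2R)$ bits. ∎
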